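# Worst-Case Turnover of Small-Step Better Responses in Separable Population Games with Inertia: Rings versus Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a population game with inertia, an agent changes action only if the gain exceeds a switching cost. We ask how many times the average agent switches before the population settles, and how this number, the *turnover*, depends on the network of permitted switches. We consider $n$ actions whose utilities are non-increasing functions of their own occupancy, and steps small enough that no switch overshoots. The worst case is taken over utilities, costs and runs. First, we show that the turnover never exceeds $2^{n-1}-1$, which is the exact worst case on a star. Second, we prove that on a line or a ring it is at most $n^6/4$. Third, we show that one junction can make it exponential: it suffices to attach one action to the middle of a line, or to add one chord to a ring. Among connected networks without bridges, rings have polynomial worst-case turnover and all others have worst-case turnover $2^{\Theta(n)}$.

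## I. Introduction

Population games describe many agents who choose among a few actions, with utilities determined by the distribution of their choices [2]. Changing action is often costly. A taxi driver, for example, spends fuel to reach another district, and can only drive to an adjacent one. Gentile, Paccagnan, Ogunsula and Lygeros [1] model this with switching costs $c_{ij}$. They call a distribution an *inertial Nash equilibrium* if no switch is worth its cost, and prove that a better-response algorithm converges to such a distribution under congestion-type assumptions.

When switches are costly, it also matters how many of them take place. A driver may move to a promising district, see it fill up, and later return to the district she left. We call the total mass that switches during a run its *turnover*. For a population of unit mass this is the average number of switches per agent. It is not evident that the turnover can be bounded independently of the utilities, the costs and the step size. We show that it can, and that the order of the bound is governed by the network.

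**Contributions.** Let $M(G)$ be the worst-case turnover on a connected network $G$ of $n$ actions, over all separable non-increasing utilities and all runs without overshoot.

i) We prove $M(G)\le 2^{n-1}-1$, with equality if some action is adjacent to all the others (Theorem 1).

ii) We prove $\binom n2\le M(G)\le n^6/4$ for lines and rings (Theorem 2).

iii) We show that a junction with two large arms forces exponential worst-case turnover (Theorem 3). It follows that every connected network other than a ring satisfies $M(G)\ge 2^{(n-\ell)/36-2}$ (Theorem 4). Here $\ell$ is the size of the longest chain of degree-two actions lying on no cycle.

Together these results classify the networks without bridges (Corollary 1). They leave open the networks, other than lines, that consist almost entirely of one such chain.

**Organization.** Section II defines the turnover and reviews related work. Section III presents the upper bounds and Section IV the effect of junctions. Section V gives extensions. Appendix A develops the tools and Appendix B proves the theorems.

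**Notation.** The action set is $V=\{1,\dots,n\}$ and $\mathcal S$ is the unit simplex in $\mathbb R^n$, with vertices $\mathbf e_i$. We write $x_T=\sum_{i\in T}x_i$ and $y_+=\max\{y,0\}$. A *line* is a path graph and a *ring* is a cycle graph. A set of vertices is *connected* if it induces a connected subgraph.

## II. Turnover: Definition and Example

### A. Definition of turnover

A state $x\in\mathcal S$ gives the mass $x_i$ of agents using each action. Agents may switch along the edges of an undirected graph $G$ on $V$, at costs $c_{ij}\ge0$. In [1] such a restriction is expressed by making all other switches prohibitively expensive.

**Standing assumption.** The graph $G$ is connected and $n\ge2$. Each utility $u_i$ depends only on $x_i$ and is non-increasing.

Action $i$ *envies* a neighbour $j$ if $x_i>0$ and $u_j(x_j)-c_{ij}>u_i(x_i)$. The inertial Nash equilibria are the states without envy. A *run* of the better-response algorithm [1, Alg. 2] is a finite or infinite sequence with $x(0)\in\mathcal S$ and

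$$x_i(k+1)=x_i(k)+\sum_j\big(x_{j\to i}(k)-x_{i\to j}(k)\big).$$

The flows $x_{i\to j}(k)\ge0$ satisfy $\sum_jx_{i\to j}(k)\le x_i(k)$ and vanish unless $i$ envies $j$ at $x(k)$. They are otherwise arbitrary.

**Definition 1 (Overshoot).** A run has *no overshoot* if

$$x_{i\to j}(k)>0\ \Longrightarrow\ u_j(x_j(k+1))>u_i(x_i(k+1)).\tag{1}$$

Small steps guarantee (1). Suppose that the utilities are $L$-Lipschitz, that all costs are at least $c_{\min}>0$, and that $G$ has maximum degree $\Delta$. If

$$\sum_i x_{i\to j}(k)\le\frac{c_{\min}}{(\Delta+1)L}\quad\text{for all }j,k,\tag{2}$$

then in one iteration $u_j$ falls by at most $c_{\min}/(\Delta+1)$ and $u_i$ rises by at most $\Delta c_{\min}/(\Delta+1)$. Since envy means a gap larger than $c_{\min}$, (1) follows. Condition (2) is the step bound of [1, Thm. 3], tightened by the factor $\Delta+1$.

**Definition 2 (Turnover).** The *turnover* of a run is $\sum_k\sum_{i,j}x_{i\to j}(k)$. We denote by $M(G)$ its supremum over all utilities, all costs and all runs on $G$ without overshoot.

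### B. Agents may return

**Example 1.** Take the line $2-1-3$, utilities $u_i=-x_i/w_i$ with $w_1\ll w_2\ll w_3$, and very small costs. Start with everybody at action 1. Almost all agents can move to action 2, which relieves action 1. They can then trickle back through action 1 to action 3. The turnover is close to 3, although start and destination are adjacent.

It helps to picture the actions as vessels, with $-u_i(x_i)$ the water level in vessel $i$. Water is poured from higher to lower levels, and the turnover is the total amount poured. In Example 1 the narrow vessel 1 serves as a ladle between two wide ones.

### C. Related work

The convergence theorem of [1] does not estimate the turnover. For singleton congestion games with $N$ atomic agents, Ieong et al. [3] bound every improvement sequence by $nN^2$ moves. This allows $nN$ switches per agent and gives no bound in the population limit.

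The closest quantitative results concern averaging systems. Hendrickx and Tsitsiklis [4, Thm. 1] show that the total exchange in a cut-balanced consensus system is finite. Chazelle [5] bounds the $s$-energy of a symmetric averaging system by $(3/\rho s)^{n-1}$, where $\rho$ is a lower bound on the weights, and gives recursive lower-bound constructions. Chazelle and Karntikoon [6] obtain polynomial bounds for reversible systems whose graphs have boundedly many components. These estimates depend on the weights. Ours hold uniformly over nonlinear utilities and distinguish between networks.

Two ingredients of our proofs are classical. The excess in Lemma 1 is a nonlinear form of the test functions of weighted majorization [7]. The monotonicity of the number of turning points, used for Theorem 2, is a discrete form of Matano's lap-number principle [8]. Rings and chains of bridges are also exceptional in pebble motion on graphs [9], [10], although we use no result from that theory.

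## III. Upper Bounds on the Turnover

### A. Arbitrary networks

**Theorem 1 (Universal bound).** *Under the standing assumption, $M(G)\le2^{n-1}-1$. Equality holds if some action is adjacent to all the others.*

The bound comes from a no-return property. Once a set $T$ consists of the worst-off actions, its population never again exceeds its current value. Each of the $2^{n-1}-1$ bipartitions of $V$ therefore accounts for at most one unit of turnover. In particular, every run without overshoot has finite length and converges.

### B. Lines and rings

**Theorem 2 (Polynomial turnover).** *Under the standing assumption, if $G$ is a line or a ring with $n\ge3$, then*

$$\binom n2\le M(G)\le \frac{n^6}{4}.$$

On a ring the worst-off actions can still form exponentially many patterns, so the no-return property must be localized. It can fail for a single arc of badly-off actions, because that arc may later merge with another one and be refilled. However, every flow leads from a badly-off arc to an adjacent well-off arc. We divide the flows into polynomially many classes so that, within a class, one of the two arcs of each flow obeys the no-return property.

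## IV. Exponential Turnover at a Junction

**Definition 3 (Junction).** An *$m$-junction* consists of a vertex $o$, a neighbour $p$ of $o$, and disjoint sets $A,B\subseteq V\setminus\{o,p\}$ of at least $m$ vertices each, such that $A\cup\{o\}$ and $B\cup\{o\}$ are connected.

**Theorem 3 (One junction suffices).** *If $G$ contains a $(3r+2)$-junction for an integer $r\ge0$, then $M(G)\ge\binom{2r}{r}$.*

For example, a line with one extra action attached to its midpoint has $M(G)\ge2^{n/3-O(\log n)}$.

The action $p$ works like a railway siding. With its help, one transfer from $A$ to $B$ is replaced by six transfers, two of which go from $B$ to $A$. The timing leaves $p$ available during both of these, so the replacement can be repeated with the same siding.

Large junctions are hard to avoid. Call a path in $G$ a *corridor* if all its vertices have degree two and lie on no cycle. Let $\ell(G)$ be the largest number of vertices of a corridor, or zero if there is none.

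**Theorem 4 (General lower bound).** *If $G$ is connected and is not a ring, then*

$$M(G)\ge2^{(n-\ell(G))/36-2}.$$

A graph without bridges has no corridor, so Theorems 1, 2 and 4 give a dichotomy.

**Corollary 1.** *Under the standing assumption, let $G$ have no bridge. If $G$ is a ring, then $M(G)\le n^6/4$. Otherwise $2^{n/36-2}\le M(G)<2^{n-1}$.*

**Remark 1 (Regularity of the examples).** All our lower bounds are approached within the setting of [1, Thm. 3]. The utilities are Lipschitz, piecewise linear and strictly decreasing. All edges have the same positive cost, and (2) holds. In every iteration, each action that envies another releases at least a fixed fraction $\tau>0$ of its mass. The examples use small costs and slopes of very different magnitudes, so they describe the worst case and not typical behaviour.

## V. Extensions

**Money and time.** In a run without overshoot, the total switching cost is at most $M(G)$ times the largest edge cost. Suppose moreover that every envious action releases at least a fraction $\tau$ of its mass in each iteration. Then the average agent is envious during at most $M(G)/\tau$ iterations, which is at most $n^6/(4\tau)$ on a ring.

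**Several classes.** The upper bounds use (1) but not the costs. They therefore hold for classes of agents with common utilities and different switching costs, provided that the aggregate flows satisfy (1).

**Atomic agents.** Let $N$ agents move one at a time along the edges of $G$, with $x_i$ now counting agents. A move from $i$ to $j$ requires $u_j(x_j+1)>u_i(x_i)$. Start with heights $h_i=-u_i(x_i)$. At each move reset $h_i=-u_i(x_i)$ and $h_j=-u_j(x_j+1)$, using the loads before the move, and leave the other heights unchanged.

At all times $h_i\in\{-u_i(x_i),-u_i(x_i+1)\}$. Hence properties (H1)–(H3) of Appendix A hold, and the upper bounds use nothing else about the heights. Improvement sequences thus have at most $(2^{n-1}-1)N$ moves in general, and at most $n^6N/4$ on a ring. The lower bounds carry over asymptotically as $N\to\infty$, because the runs built in Lemma 3 move single parcels of mass $1/N$.

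## VI. Conclusions

For separable non-increasing utilities and runs without overshoot, the average number of switches is bounded in terms of the network alone. The worst case is polynomial on lines and rings. It is exponential on every connected network, other than a ring, whose longest corridor misses a fixed fraction of the actions.

We have not determined the exact order for lines and rings, or the growth for other networks with $\ell(G)=n-o(n)$. We also do not know whether comparable upper bounds hold for the larger steps allowed in [1], which may overshoot.

## Appendix A: Preliminaries

### A. Heights

Given a run without overshoot, let $h_i(t)=-u_i(x_i(t))$. By *step $t$* we mean the iteration from $x(t-1)$ to $x(t)$. Condition (1) and monotonicity give three properties.

- **(H1)** If mass flows from $i$ to $j$ in step $t$, then $h_i(t)>h_j(t)$.
- **(H2)** If $h_i(t)>h_i(t')$, then $x_i(t)\ge x_i(t')$.
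- **(H3)** The height of an action does not rise in a step without inflow to it, and does not fall in a step without outflow from it.

For a level $\lambda$, let $z_i=\sup\{x_i(t):h_i(t)\le\lambda\}$, with $\sup\emptyset=0$. By (H2),

$$h_i(t)\le\lambda\Rightarrow x_i(t)\le z_i,\qquad h_i(t)>\lambda\Rightarrow x_i(t)\ge z_i.\tag{3}$$

The *excess* of $W\subseteq V$ is $E_W(t)=\sum_{i\in W}(x_i(t)-z_i)_+$. Its *deficit* is $\sum_{i\in W}(z_i-x_i(t))_+$.

**Lemma 1.** *If every neighbour of $W$ outside $W$ has height at most $\lambda$ at time $t$, then $E_W(t)\le E_W(t-1)$. If every such neighbour has height greater than $\lambda$ at time $t$, the same inequality holds for the deficit.*

*Proof.* By (H1), nothing enters $U=\{i\in W:h_i(t)>\lambda\}$ in step $t$. By (3),

$$E_W(t)=x_U(t)-z_U\le x_U(t-1)-z_U\le E_W(t-1).$$

For the deficit, use in the same way that nothing leaves $W\setminus U$. ∎

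### B. Schedules

The lower bounds are first built in an idealized model.

A *profile* is a family of non-decreasing step functions $D_v:[0,1]\to\mathbb R_{\ge0}$, $v\in V$, with finitely many jumps and $D_v(0)=0$. Think of $D_v(\lambda)$ as the volume of vessel $v$ below level $\lambda$.

A *type* is a triple $(a,b,H)$ with $a\ne b$ and $H\subseteq V\setminus\{a,b\}$. We require either that $H$ is connected and contains a neighbour of $a$ and a neighbour of $b$, or that $H=\emptyset$ and $ab$ is an edge. The *length* of the type is the largest number of edges of a path from $a$ to $b$ with interior in $H$. It is at least one.

A *transfer* of type $(a,b,H)$ moves an amount $\delta>0$ from $a$ to $b$. It is allowed at $x$ if, for some level $\lambda\in(0,1)$ at which no $D_v$ jumps,

$$x_a-\delta\ge D_a(\lambda),\qquad x_b+\delta\le D_b(\lambda),\qquad x_v=D_v(\lambda)\ \ (v\in H).\tag{4}$$

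A *schedule* consists of a profile and a finite sequence of allowed transfers starting from a vertex of $\mathcal S$. To each transfer we attach a *window* $[\lambda^-,\lambda^+]\subset(0,1)$ of positive length that contains no jump and on which (4) holds. We choose the windows pairwise disjoint.

A list of types, possibly with repetitions, is *achievable* if the following holds for every $\varepsilon>0$. Some schedule contains disjoint groups of transfers, one group for each entry, such that each group has the type of its entry and total amount at least $1-\varepsilon$.

**Lemma 2 (Initial lists).** *Let $v_1,\dots,v_{q+1}$ be distinct. A list of types $(v_l,v_{l+1},H_l)$, $l=1,\dots,q$, is achievable if each $H_l$ avoids $v_{l+2},\dots,v_{q+1}$. In particular, any single type is achievable.*

*Proof.* Give $D_{v_l}$ one unit jump at $1/(l+1)$, and let all other $D_v$ vanish. Start from $\mathbf e_{v_1}$. For $l=1,\dots,q$, move the whole mass from $v_l$ to $v_{l+1}$ at a level between their jumps. ∎

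**Lemma 3 (Realization).** *If a list is achievable, then $M(G)$ is at least the sum of the lengths of its entries. This value is approached by runs as in Remark 1.*

*Proof.* Fix a schedule. Constants in $O(\cdot)$ depend only on this schedule. Let $\tilde D_v$ be continuous, piecewise linear and non-decreasing on $[0,\infty)$, vanish at $0$, and agree with $D_v$ on every window. For small $\eta>0$ put

$$D'_v(\lambda)=\tilde D_v(\lambda)+\eta\lambda,\qquad u_v=-(D'_v)^{-1}.$$

These utilities are strictly decreasing, piecewise linear and $(1/\eta)$-Lipschitz. Give all edges a cost $c>0$ with $nc$ smaller than the length of every window. Take any integer $N$ such that $1/N<c\eta/n$ and $1/N<\eta\lambda^-$ for every window.

We imitate the transfers in order, keeping the state within $O(\eta)$ of that of the schedule. Consider a transfer of type $(a,b,H)$ and amount $\delta$. Take a longest path $a=v_0,\dots,v_m=b$ with interior in $H$, and equally spaced levels $\lambda^+=\lambda_0>\dots>\lambda_m=\lambda^-$. Put $y_r=x_{v_r}-D'_{v_r}(\lambda_r)$. By (4), initially

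$$y_0\ge\delta-O(\eta),\qquad y_m\le-\delta+O(\eta),\qquad y_r=O(\eta)\ \ (0<r<m).$$

Repeat the following while $y_0\ge0\ge y_m$ and $a$ has sent less than $\delta$. Take the largest $r<m$ with $y_r\ge0$, so that $y_{r+1}\le0$, and move mass $1/N$ from $v_r$ to $v_{r+1}$.

This is a valid iteration. The sender holds at least $\eta\lambda^->1/N$, the utility gain is at least $\lambda_r-\lambda_{r+1}>c$, and (2) holds strictly. The procedure stops because mass only moves forward. An interior $|y_r|$ never exceeds the larger of its initial value and $1/N$. Hence, whichever condition stops the procedure, every edge of the path has carried $\delta+O(\eta)$, and the state is again within $O(\eta)$ of the schedule. Letting $\eta\to0$ and then $\varepsilon\to0$ proves the bound.

Finally, add to every iteration a flow $\tau x_i$ from each envious action $i$ to an action it envies. The finitely many planned moves satisfy strict inequalities, so for small $\tau$ they remain valid and (2) still holds. After the last planned move, continue with the added flows alone. ∎

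We next describe how to replace one transfer by many. Given a type $(a,b,H)$, choose distinct $w_1,\dots,w_q\in H$ and put $w_0=a$, $w_{q+1}=b$. Each of $w_1,\dots,w_q$ has a *cell* that holds at most one token. The vertex $a$ supplies tokens and $b$ absorbs them.

For $r<s$, an *operation* $r\to s$ moves a token from $w_r$ to $w_s$. It is assigned a type $(w_r,w_s,H')$ with $H'\subseteq H$, subject to the rule

$$\text{every }w_l\in H'\text{ has an empty cell if }l<s\text{ and a full cell if }l>s.\tag{5}$$

A *gadget* is a finite sequence of operations starting from empty cells. It consists of a prelude followed by a *loop*. The loop takes exactly one token from $a$ and returns the cells to their state at the start of the loop.

**Lemma 4 (Substitution).** *An achievable list remains achievable if one entry is replaced by the types of the loop operations of a gadget for that entry.*

*Proof.* Fix a schedule for the list. Constants in $O(\cdot)$ depend only on this schedule and the gadget. For each transfer in the group being replaced, choose levels $\lambda^+=\kappa_0>\kappa_1>\dots>\kappa_{q+1}=\lambda^-$ in its window. Add a jump of size $\eta$ to $D_{w_l}$ at $\kappa_l$, for $l=1,\dots,q$. The new profile satisfies $D'=D+O(\eta)$.

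We replay all transfers in the new profile, keeping the state within $O(\eta)$ of the old one. Consider any transfer, of type $(a,b,H)$ and amount $\delta$, and put $y=x-D'(\lambda^-)$. By (4), $y_a\ge\delta-O(\eta)$, $y_b\le-\delta+O(\eta)$, and $y_v=O(\eta)$ on $H$.

We first make $y$ vanish on $H$. If $y_v>0$ for some $v\in H$, take a path from $v$ to $b$ in $H\cup\{b\}$. If instead $y_v<0$, take a path from $a$ to $v$ in $H\cup\{a\}$. Either path has a subpath on which $y$ is positive at the first vertex, negative at the last, and zero in between. Transfer mass between its ends at level $\lambda^-$, with its interior as the third entry of the type, until one end has $y=0$. For small $\eta$ that end lies in $H$, and no $|y_v|$ increases. After at most $|H|$ such transfers, $y$ vanishes on $H$ and the state has changed by $O(\eta)$.

If the old transfer is not being replaced, we now perform it at level $\lambda^-$ with amount $\delta-O(\eta)$.

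Otherwise, regard mass $\eta$ as a token, so that all cells are now empty. Run the prelude and then repeat the loop, performing each operation $r\to s$ at a level $\lambda\in(\kappa_s,\kappa_{s-1})$. At this level, $D'_v(\lambda)-D'_v(\lambda^-)$ equals $\eta$ if $v=w_l$ with $s\le l\le q$, and equals zero otherwise. Thus (4) holds at a sending or receiving cell, and (5) gives (4) on $H'$. At $a$ and $b$, condition (4) holds during the prelude and $\delta/\eta-O(1)$ loops.

After that many loops the state is again within $O(\eta)$ of the old one, and each loop operation has moved a total of $\delta-O(\eta)$. Taking $\eta$ small completes the proof. ∎

## Appendix B: Proofs

### Proof of Theorem 1

*Upper bound.* Call a nonempty set $T\ne V$ *exposed* at time $t$ if $T=\{i:h_i(t)>\lambda\}$ for some $\lambda$. By Lemma 1 with $W=V$ and by (3), for all $t'\ge t$,

$$x_T(t')-z_T\le E_V(t')\le E_V(t)=x_T(t)-z_T.\tag{6}$$

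By (H1), every flow of step $t$ leaves some set exposed at time $t$, and no flow enters one.

Fix a bipartition $\{T,V\setminus T\}$. Whenever one of its parts is exposed at a time $t\ge1$, let $I_t$ be the open interval between $x_T(t-1)$ and $x_T(t)$. Its length is the flow across the bipartition in step $t$.

If $T$ is the exposed part, then $x_T(t)$ is the lower end of $I_t$, and by (6) no later value of $x_T$ exceeds it. If $V\setminus T$ is exposed, the symmetric statement holds. The intervals $I_t\subseteq[0,1]$ are therefore disjoint, and their lengths sum to at most one. Summing over the $2^{n-1}-1$ bipartitions gives the bound.

*Equality.* Enumerate $V$ as $v_1,\dots,v_n$, with $v_1$ adjacent to all other vertices, and put $H_l=\{v_1,\dots,v_{l-1}\}$. By Lemma 2, the list $(v_l,v_{l+1},H_l)$, $l=1,\dots,n-1$, is achievable.

For $l\ge2$, any type $(a,b,H_l)$ has a gadget with the single cell $w_1=v_{l-1}$, no prelude, and the loop $0\to1$, $1\to2$. The two operations have types $(a,v_{l-1},H_{l-1})$ and $(v_{l-1},b,H_{l-1})$. Repeated use of Lemma 4 turns the $l$-th entry into $2^{l-1}$ entries. Lemma 3 gives $M(G)\ge\sum_{l=1}^{n-1}2^{l-1}=2^{n-1}-1$. ∎

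### Proof of Theorem 2

*Lower bound.* Enumerate a spanning line from its middle outwards, alternating sides. Then $v_1,\dots,v_{l-1}$ are exactly the vertices between $v_l$ and $v_{l+1}$. The type $(v_l,v_{l+1},\{v_1,\dots,v_{l-1}\})$ has length $l$, so Lemmas 2 and 3 give $M(G)\ge\binom n2$.

*Upper bound.* A run on a line is also a run on a ring, so let $G$ be a ring. It suffices to treat a finite run. Adding a suitable small constant to each $h_i$ preserves (H1)–(H3) and removes all ties between different actions. We extend all data $n$-periodically to $\mathbb Z$. The proof has three parts.

**1) Turning points.** Call $i$ a *peak* if it is higher than both its neighbours, and a *valley* if it is lower than both. Peaks and valleys alternate. List these *turning points* at time $t$ as $\dots<\pi_0(t)<\pi_1(t)<\cdots$. Their number $\nu(t)$ per period is even and lies in $[2,n]$.

By (H1), a peak at time $t$ received nothing in step $t$. By (H3), it was at least as high at time $t-1$. Likewise, a valley at time $t$ was at least as low at time $t-1$. Hence between $\pi_r(t)$ and $\pi_{r+1}(t)$ there is an edge $g_r$ along which $h(t-1)$ changes in the same direction as $h(t)$. Choose these edges periodically.

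Deleting the edges $g_r$ cuts $\mathbb Z$ into stretches. The stretch between $g_{r-1}$ and $g_r$ contains $\pi_r(t)$. Since the directions alternate, it also contains a turning point of $h(t-1)$ of the same kind. Thus $\nu(t)\le\nu(t-1)$.

If $\nu(t)=\nu(t-1)$, each stretch contains exactly one turning point of $h(t-1)$. We shift the numbering at time $t$ so that this point is $\pi_r(t-1)$. Then $h(t-1)$ is monotone between $\pi_r(t-1)$ and $\pi_r(t)$. For a valley this gives

$$h_i(t-1)\le h_{\pi_r(t)}(t-1)\le h_{\pi_r(t)}(t)\tag{7}$$

for all $i$ between $\pi_r(t-1)$ and $\pi_r(t)$, both included. For a peak the inequalities are reversed. In particular, while $\nu$ is constant, each numbered valley can only rise and each numbered peak can only fall.

**2) Classes of flows.** An *event* is a positive flow from some $i$ to a neighbour $j$ in some step $t$. Put $\nu=\nu(t)$, and represent the event by the copy of its edge that lies between $\pi_r(t)$ and $\pi_{r+1}(t)$ with $0\le r<\nu$. Choose a level $\lambda\in(h_j(t),h_i(t))$ different from all heights of the run.

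Let $C$ be the maximal interval containing $i$ on which $h(t)>\lambda$. Let $\pi_\alpha(t)$ and $\pi_\beta(t)$ be the nearest valleys outside $C$ on its left and right. Both are lower than $\lambda$, and $C$ is exactly the set of points between them that are higher than $\lambda$. By periodicity, $\beta-\alpha\le\nu$.

Symmetrically, let $C'$ be the maximal interval containing $j$ on which $h(t)<\lambda$. Let $\pi_{\alpha'}(t)$ and $\pi_{\beta'}(t)$ be the nearest peaks outside it on its left and right.

The *class* of the event is $(\nu,r,\alpha,\beta,\alpha',\beta')$. The pair $(\nu,r)$ takes at most $n^2/2$ values and determines the direction of the flow. A flow to the right has $\beta=r+1$ and $\alpha'=r$. A flow to the left has $\alpha=r$ and $\beta'=r+1$. Each of the two remaining indices takes at most $\nu/2$ values. There are thus at most $n^4/8$ classes.

**3) Each class carries at most $2n^2$.** Fix a class. Let $t^*$ and $\lambda^*$ be the time and level of its last event. Since $\nu$ is non-increasing, it is constant from the first event of the class until $t^*$.

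Consider an event of the class with time $t$, level $\lambda\ge\lambda^*$ and interval $C$. Define $z$ and the excess with respect to $\lambda$. Let $W(s)$ be the set of points strictly between $\pi_\alpha(s)$ and $\pi_\beta(s)$. It has fewer than $n$ points, so it is an arc of the ring.

The two valleys are below $\lambda^*$ at time $t^*$. By part 1 they are therefore below $\lambda$ throughout $[t,t^*]$. For $t<s\le t^*$ we obtain

$$E_{W(s)}(s)\le E_{W(s)}(s-1)=E_{W(s-1)}(s-1).\tag{8}$$

The inequality is Lemma 1. The equality holds because, by (7) and (3), the points belonging to only one of $W(s)$ and $W(s-1)$ have no excess at time $s-1$.

Suppose that an event of the same class at a time $t'>t$ has the same interval $C$ modulo $n$. A copy of $C$ then lies in $W(t')$, and (8) yields

$$x_C(t'-1)-z_C\le E_{W(t')}(t'-1)\le E_{W(t)}(t)=x_C(t)-z_C.\tag{9}$$

Now fix an arc $C$, and take the events of the class with that arc and with level at least $\lambda^*$. The arc and the direction determine the edge, so these events occur at distinct times $t_1<t_2<\cdots$. Nothing enters $C$ in step $t_l$, so the $l$-th flow is at most $x_C(t_l-1)-x_C(t_l)$. By (9), $x_C(t_{l+1}-1)\le x_C(t_l)$. These flows therefore sum to at most one. There are fewer than $n^2$ arcs, so the events with $\lambda\ge\lambda^*$ carry at most $n^2$.

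For an event with $\lambda<\lambda^*$, the peaks numbered $\alpha'$ and $\beta'$ stay above $\lambda$ until $t^*$. The same argument applies to the deficit between these peaks. In place of (9) it gives $x_{C'}(t'-1)\ge x_{C'}(t)$ for later events of the class with the same arc $C'$. The flow of the event is at most $x_{C'}(t)-x_{C'}(t-1)$, so these events also carry at most $n^2$.

The turnover is thus at most $2n^2\cdot n^4/8=n^6/4$. ∎

### Proof of Theorem 3

Let $m=3r+2$. Choose distinct $a_1,\dots,a_m\in A$ and $b_1,\dots,b_m\in B$ so that all sets $\{o,a_1,\dots,a_i\}$ and $\{o,b_1,\dots,b_j\}$ are connected. The set

$$H_{i,j}=\{o,a_1,\dots,a_{i-1},b_1,\dots,b_{j-1}\}$$

is connected and contains a neighbour of each of $a_i$, $b_j$ and $p$. Define the types

$$\theta_{i,j}=(a_i,b_j,H_{i,j}\cup\{p\}),\qquad\bar\theta_{i,j}=(b_j,a_i,H_{i,j}\cup\{p\}).$$

For $i,j\ge3$ we construct a gadget for $\theta_{i,j}$ with

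$$(w_0,\dots,w_6)=(a_i,\ b_{j-2},\ a_{i-1},\ p,\ b_{j-1},\ a_{i-2},\ b_j).$$

The prelude is $0\to5$ followed by $0\to2$. For each of these operations, let $H'$ be the interior of a path joining its ends within $\{o,a_1,\dots,a_i\}$. The first interior can contain only cell 2, which is empty. The second can contain only cell 5, which is full. Hence (5) holds.

The loop is given in the following table. The first column shows cells $1,\dots,5$ before the operation, with 1 meaning full. The last column verifies (5).

| Cells | Operation | Move | $H'$ | Cells in $H'$ |
|---|---|---|---|---|
| 01001 | $0\to1$ | $a_i\to b_{j-2}$ | $H_{i,j-2}$ | 2, 5: full |
| 11001 | $2\to3$ | $a_{i-1}\to p$ | $H_{i-1,1}$ | 5: full |
| 10101 | $1\to2$ | $b_{j-2}\to a_{i-1}$ | $H_{i-1,j-2}\cup\{p\}$ | 3, 5: full |
| 01101 | $5\to6$ | $a_{i-2}\to b_j$ | $H_{i-2,j}$ | 1, 4: empty |
| 01100 | $3\to4$ | $p\to b_{j-1}$ | $H_{1,j-1}$ | 1: empty |
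| 01010 | $4\to5$ | $b_{j-1}\to a_{i-2}$ | $H_{i-2,j-1}\cup\{p\}$ | 1, 3: empty |

The loop takes one token from $a_i$ and ends in the state 01001 in which it began. Its third and sixth operations have types $\bar\theta_{i-1,j-2}$ and $\bar\theta_{i-2,j-1}$. Exchanging the roles of $A$ and $B$ gives a gadget for $\bar\theta_{i,j}$ whose loop contains $\theta_{i-1,j-2}$ and $\theta_{i-2,j-1}$.

Deleting entries preserves achievability. By Lemma 4, an entry with indices $(i,j)$, where $i,j\ge3$, can therefore be replaced by two entries whose indices are reduced by $(1,2)$ and by $(2,1)$.

Start from the single entry $\theta_{m,m}$, which is achievable by Lemma 2. Perform $2r$ rounds of replacement, discarding entries that have undergone either reduction more than $r$ times. Before each round all indices are at least $m-(3r-1)=3$, so the replacement is available. The final list has one entry for each ordering of $r$ reductions of each kind. Lemma 3 gives $M(G)\ge\binom{2r}r$. ∎

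### Proof of Theorem 4

We first show that if $m\ge2$ and $G$ has no $m$-junction, then

$$n-\ell(G)\le12m-8.\tag{10}$$

**1) $G$ contains a path with at least $n-4m+4$ vertices.** Fix a spanning tree. The *branches* at a vertex are the components left when that vertex is removed from the tree. Call a branch *small* if it has fewer than $m$ vertices. From small branches of total size at least $m$, one can greedily select some of total size between $m$ and $2m-2$. Call a tree edge *heavy* if each of its sides has at least $m$ vertices.

Suppose that no edge is heavy. Take a centroid, that is, a vertex whose branches have at most $n/2$ vertices each. All its branches are then small. If their total size exceeded $4m-4$, two greedy selections would give $A$ and $B$, and a remaining branch would give $p$. Hence $n\le4m-3$, and a single vertex is the required path.

Otherwise the heavy edges form a subtree, since an edge between two heavy edges is heavy. A vertex on two heavy edges has no third branch, because that would give an $m$-junction. The heavy edges thus form a path, and further branches occur only at its ends. These branches are small. At each end their total size is at most $2m-2$. If it were larger, the branch along the path, a greedy selection and a remaining branch would give $A$, $B$ and $p$. The path therefore misses at most $4m-4$ vertices.

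**2) The middle vertex of any path with $4m-1$ vertices has degree two in $G$.** Write the path as $w_{-2m+1},\dots,w_{2m-1}$, and suppose that $o=w_0$ has a third neighbour $v$. If $v\notin\{w_{-m},\dots,w_m\}$, take $p=v$, $A=\{w_{-m},\dots,w_{-1}\}$ and $B=\{w_1,\dots,w_m\}$. Otherwise, by symmetry, $v=w_k$ with $2\le k\le m$. Take the same $A$, with $p=w_1$ and $B=\{w_k,\dots,w_{k+m-1}\}$. Both cases give an $m$-junction, a contradiction.

**3) Proof of (10).** We may assume $n-8m+6\ge1$. By parts 1 and 2, $G$ contains a path of $n-8m+6$ vertices of degree two. If this path is a corridor, then $n-8m+6\le\ell(G)$.

Otherwise one of its vertices lies on a cycle, and this cycle contains the whole path. Since $G$ is connected and is not a ring, some vertex of the cycle has degree at least three. By part 2, the cycle has at most $4m-2$ vertices, so $n-8m+6\le4m-2$. In both cases (10) follows.

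**4) Conclusion.** Let $r$ be the largest integer with $36r+16<n-\ell(G)$. Then $r>(n-\ell(G))/36-2$. If $r\ge0$, inequality (10) fails for $m=3r+2$, so $G$ has a $(3r+2)$-junction. Theorem 3 then gives $M(G)\ge\binom{2r}r\ge2^r$. If $r<0$, Lemmas 2 and 3 applied to one edge give $M(G)\ge1>2^r$. ∎
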